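# The Price of General Position in the Converse to Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—A partially observed $d\times N$ matrix $X$ may agree with a rank-$r$ matrix on all its observed entries and still have larger rank. Existing theory rules this out when the columns of $X$ are drawn from a density on a *generic* subspace, that is, one outside an unspecified set of measure zero. In that case $r(1+d/N)$ samples per column are enough.**

**We ask how many samples are needed if the subspace is only in *general position*, meaning that no maximal minor of a basis vanishes. For large $r$ and $N\ge d\ge r^2$, we show that the answer, in the worst case over subspaces and sampling patterns, is $\max\{r,\,r^{3/2}\sqrt{d/N}\}$ per column, up to a factor $O(\log r)$. For square matrices this is $r^{3/2}$ instead of $2r$. The lower bound uses perfectly incoherent subspaces, and the wrong completion exists with probability 1. We also give a $40\times35$ example showing that the sampling condition of Pimentel-Alarcón and Nowak does not suffice under general position alone.**

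## I. Introduction

Low-rank models are often fitted to datasets in which most values are missing. Low-rank matrix completion (LRMC) explains when those values can be recovered, provided the data matrix is known to have low rank [1]. In practice the rank is often inferred from the fit itself: one finds a rank-$r$ matrix that agrees with the observations, and concludes that the data has rank $r$. Pimentel-Alarcón and Nowak [2] gave a converse to LRMC that justifies this conclusion.

Their converse has two hypotheses. The set $\Omega$ of observed locations must satisfy a combinatorial condition built on [3]. The columns of the $d\times N$ data matrix $X$ must be drawn from a density on a subspace in general position, which they interpret as *almost every* subspace. Related work on rank determination [4], completable patterns [5, 6] and the minimum rank of a completion [7, 8] also assumes genericity.

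It is natural to model the columns as random. The subspace, however, is usually a fixed feature of the system that produces the data, and a theorem about almost every subspace says nothing about a given one. General position in its ordinary sense, that every maximal minor of a basis is nonzero, is an explicit property. It holds, for instance, for polynomials of bounded degree sampled at distinct points. This leads to the following question.

**Problem 1.** *How many observed entries guarantee, for every subspace in general position, that if a rank-$r$ matrix agrees with $X$ on $\Omega$, then $\operatorname{rank}(X)\le r$?*

For almost every subspace, it is enough to exceed the $r(d+N-r)$ degrees of freedom of a rank-$r$ matrix (Remark 1). General position ensures that any $r+1$ entries of a column vary freely when the true rank exceeds $r$, so one might expect the same count to answer Problem 1.

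We show that it does not. For large $r$ and $N\ge d\ge r^2$, the answer is $\max\{rN,\ r^{3/2}\sqrt{dN}\}$ up to a factor $O(\log r)$. We construct examples for the lower bound, and prove an upper bound that holds for every pattern.

The closest phenomenon we know is in coding theory, where subspaces in general position are called MDS codes. Tensor products of MDS codes can correct fewer erasure patterns than products of generic codes [9], and the generic case is tied to matrix completion [10]. Those results concern linear erasure recovery. We know of no earlier bounds of this order for Problem 1.

### Organization of the paper

Section II gives the model and the results, and Section III discusses their consequences. Section IV explains how to build deceptive patterns. Section V proves the two theorems.

## II. Model and main results

Let $\Omega\subset[d]\times[N]$ be the set of observed locations, and $\omega_j$ the set of observed rows in column $j$. A subscript $D\subset[d]$ denotes restriction of a matrix or subspace to the rows in $D$. Logarithms are in base 2, and $r\ge1$. We use two assumptions.

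**(A1)** The columns of $X$ are drawn independently from densities on a fixed $r^\star$-dimensional subspace $S^\star\subset\mathbb R^d$.

**(A2)** $S^\star$ is in *general position*: $S^\star_D=\mathbb R^D$ whenever $|D|\le r^\star$.

Write $X=U^\star\Theta$, where $U^\star$ is a basis of $S^\star$ and $\Theta$ has columns $\theta_j\in\mathbb R^{r^\star}$. The *coherence* of $S^\star$ is $d/r^\star$ times the largest diagonal entry of the orthogonal projector onto $S^\star$. Its smallest possible value is 1.

**Definition 1** (Deceptive pattern)**.** *$\Omega$ is* deceptive *for $S^\star$ if $r^\star>r$ and yet, for almost every $\Theta$, a rank-$r$ matrix agrees with $X$ on $\Omega$.*

Our first theorem shows that deceptive patterns can be much larger than the parameter count allows for generic subspaces.

**Theorem 1.** *Let $r$ exceed a sufficiently large absolute constant, let $N\ge d\ge r^2$, and let $\ell$ be an integer with*

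$$r<\ell\le\frac{r^{3/2}}{40\log r}\sqrt{\frac dN}.$$

*There are an $(r+1)$-dimensional subspace $S^\star$ in general position, with coherence 1, and a pattern $\Omega$ with exactly $\ell$ entries per column, with the following property. Under **A1**, with probability 1, $\operatorname{rank}(X)=r+1$ and a rank-$r$ matrix agrees with $X$ on $\Omega$.*

Our second theorem shows that this is as far as deception can go, apart from the logarithm. Define

$$\ell^\star:=\max\Big\{r,\ r^{3/2}\sqrt{d/N}\Big\}.$$

**Theorem 2.** *Let **A1** and **A2** hold, with $r^\star>r$ and $N\ge d$. With probability 1, no matrix of rank at most $r$ agrees with $X$ on more than $104\,\ell^\star N$ entries.*

In words, a rank-$r$ fit to more than $104\,\ell^\star$ entries per column, on average, certifies that $\operatorname{rank}(X)\le r$. On the other hand, $r$ entries per column certify nothing, since any $r$-dimensional subspace in general position fits them. So for large $r$ and $N\ge d\ge r^2$, the number of samples per column needed in Problem 1 lies between $\ell^\star/(40\log r)$ and $104\,\ell^\star+1$.

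The effect already appears in small matrices. To state this, we recall the condition of [2]. A column observed on rows $k_1<\dots<k_\ell$ gives $\ell-r$ *constraints*, the sets $\{k_1,\dots,k_r,k_{r+i}\}$.

**(C1)** There are $r$ disjoint families of $d-r$ constraints each, and one further constraint. Any $n\ge1$ members of one family cover at least $n+r$ rows.

**Proposition 1.** *For $r=7$, there is a $40\times35$ pattern that satisfies **C1** and is deceptive for an 8-dimensional subspace in general position.*

## III. What does this change?

Proposition 1 does not contradict [2], whose theorem concerns almost every subspace. It shows that the exceptional subspaces cannot be excluded by general position. Theorem 1 measures the cost of including them, even under ideal incoherence. The benchmark is the following standard dimension argument, included for comparison (see [7, 8] for fully generic entries).

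**Remark 1.** Let $N\ge d\ge r^\star>r$ and $|\Omega|>r(d+N-r)$. Then for almost every $(U^\star,\Theta)$, no matrix of rank at most $r$ agrees with $X$ on $\Omega$.

To see this, let $\mathcal V_k\subset\mathbb C^\Omega$ be the Zariski closure of the restrictions of matrices of rank at most $k$. If $\mathcal V_{r+1}=\mathcal V_r$, then $\mathcal V_r$ is closed under adding rank-one matrices, so it equals $\mathbb C^\Omega$. Its dimension is too small for this. Hence some polynomial vanishes on $\mathcal V_r$ but not on $\mathcal V_{r^\star}$, and it is nonzero at almost every $U^\star\Theta$.

The random sampling theorem of [2] assumes $N>r(d-r)$ and at least $2r$ samples per column. With that many columns, general position costs nothing.

**Remark 2.** Let **A1** and **A2** hold with $r^\star>r$. If more than $r(d-r)$ columns have at least $r+1$ observed entries, then with probability 1 no matrix of rank at most $r$ agrees with $X$ on $\Omega$. The short proof is in Section V.

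Theorem 1 shows that this number of columns cannot be reduced by much. Take $r$ large and $r^2\le d\le N\le rd/(80\log r)^2$. Then a pattern with $2r$ samples per column can be deceptive, although by Remark 1 it is safe for almost every subspace.

Theorem 2 supplies a converse that needs no genericity of the subspace. Its only condition on $\Omega$ is its size, and $\Omega$ may even depend on the data. In Theorem 1, by contrast, the pattern and the subspace are chosen together. We claim no such lower bound for uniformly random patterns.

## IV. Building deceptive patterns

As in [11], we repeat each support $r$ times. The idea is to hide $S^\star$ inside a larger space that is indistinguishable from it on each support. The $r$ columns with a given support span a hyperplane in the restriction of $S^\star$. They therefore cut the larger space by only *one* equation, however many entries they have. If the larger space has enough dimensions, an $r$-dimensional subspace survives all the cuts.

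The next lemma carries this out while keeping $S^\star$ in general position.

**Lemma 1.** *Let $m,b\ge1$ and $h\ge0$ be integers with $mb+h=r+1$. Let $y_1,\dots,y_d\in\mathbb R^{m+1}$, let $H_1,\dots,H_{b+1}$ be distinct hyperplanes through the origin, and put $\sigma_a=\{i:y_i\in H_a\}$. Suppose that*

1. *every subspace of dimension $k<m$ contains $y_i$ for at most $kb+h$ indices $i$;*
2. *$|\sigma_a|\ge r+1$ for every $a$.*

*Let $\Omega$ have $b+1$ groups of $r$ columns, with group $a$ observed on $\sigma_a$. Then $\Omega$ is deceptive for some $(r+1)$-dimensional subspace in general position.*

*Proof.* Let $W=(\mathbb R^{m+1}\otimes\mathbb R^b)\oplus\mathbb R^h$, which has dimension $r+1+b$. Set $p_i=(y_i\otimes f_i,\ g_i)\in W$, with $f_i\in\mathbb R^b$ and $g_i\in\mathbb R^h$ generic.

We claim that any $r+1$ of the $p_i$ are independent. Fix a set $A$ of $r+1$ indices. By the first hypothesis and $mb+h=r+1$, every $A'\subset A$ satisfies

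$$|A'|\le b\cdot\dim\operatorname{span}\{y_i:i\in A'\}+\min\{|A'|,h\}.$$

The matroid partition theorem [14] says that a set splits into independent sets of given matroids if the size of each subset is at most the sum of its ranks in them. So $A$ splits into $A_0,A_1,\dots,A_b$, where $|A_0|\le h$ and the $y_i$ are independent on each $A_s$, $s\ge1$.

On $A_s$, $s\ge1$, take $f_i$ to be the $s$-th unit vector and $g_i=0$. On $A_0$, take $f_i=0$ and distinct unit vectors $g_i$. This choice makes $\{p_i\}_{i\in A}$ independent, so a generic choice does too, for all $A$ at once.

Now take a generic linear map $G:W\to\mathbb R^{r+1}$, and let $U^\star$ have rows $Gp_i$. Any $r+1$ rows are independent, so $S^\star$ is in general position.

The space $W_a=(H_a\otimes\mathbb R^b)\oplus\mathbb R^h$ has dimension $r+1$ and contains $p_i$ for all $i\in\sigma_a$. By the second hypothesis, $G$ maps $W_a$ isomorphically onto $\mathbb R^{r+1}$. Also $W_a+W_{a'}=W$ for $a\neq a'$.

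Let $c_a\in\mathbb R^{r+1}$ be the generalized cross product of the $r$ vectors $\theta_j$ in group $a$. Define $q_a\in W_a$ by $Gq_a=c_a$. Then $q_a$ is a polynomial function of these $\theta_j$, and it takes every value in $W_a$.

Fix $a$. Each $W_{a'}$ with $a'\ne a$ maps onto the $b$-dimensional space $W/W_a$. So the $b$ vectors $q_{a'}$, $a'\neq a$, form a basis of $W/W_a$ for some $\Theta$, and hence for almost every $\Theta$. Thus, almost surely, $Q=\operatorname{span}\{q_1,\dots,q_{b+1}\}$ satisfies

$$\dim Q=b+1,\qquad Q\cap W_a=\operatorname{span}\{q_a\}\quad\text{for all }a.$$

For $j$ in group $a$, the functional $p\mapsto\theta_j\cdot Gp$ on $W_a$ vanishes at $q_a$. It therefore extends to a functional $\varphi_j$ on $W$ that vanishes on $Q$.

The matrix $Y_{ij}=\varphi_j(p_i)$ agrees with $X$ on $\Omega$, and has rank at most $\dim W/Q=r$. Its rank is exactly $r$, because the observed block of each group has rank $r$. □

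*Proof.* (Proposition 1) Take five planes $H_1,\dots,H_5$ through the origin of $\mathbb R^3$, no three sharing a line. For each pair $\{a,a'\}$, create a block of four rows whose $y_i$ all span $H_a\cap H_{a'}$. List the block $\{4,5\}$ last.

There are 40 rows, each $\sigma_a$ has 16 rows, and any two supports share four. Lemma 1 applies with $m=2$, $b=4$, $h=0$, and gives a deceptive pattern with 35 columns.

It remains to check **C1**. Each column gives nine constraints. For $\tau=1,\dots,7$, build a family from the $\tau$-th columns of groups 1 to 4. Take all 27 constraints from groups 1, 2, 3. From group 4 take six, including the four that contain a row of block $\{4,5\}$. This gives $33=d-r$ constraints.

Consider $n$ members of a family, of which $n_a$ come from group $a$. If $n_a\ge1$, those from group $a$ cover $n_a+7$ rows. So if $g\le3$ groups occur, the members cover at least $n+7g-4\binom g2\ge n+7$ rows.

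If all four groups occur, the first three cover at least $n-n_4+9$ rows, none in block $\{4,5\}$. The fourth covers at least $n_4-2$ rows of that block. Again the total is at least $n+7$.

Any constraint from group 5 serves as the further constraint. □

## V. Proofs

The exponent $3/2$ has a simple explanation. If a finite projective plane of order about $\sqrt r$ could be drawn in the real plane, we could repeat each point about $r$ times and apply Lemma 1. This would give $d$ and $N$ of order $r^2$, with about $r^{3/2}$ entries per column.

No such drawing exists. We use instead a grid of dimension $\log r$ with $0/1$ normal vectors, in the spirit of the incidence constructions in [12, 13]. This is where the logarithm is lost.

**Lemma 2.** *Let $r$ be sufficiently large, $m=\lceil\log r\rceil$, and $r<\ell\le r^{3/2}$. There is a pattern with $d_0\le326\,m\ell^2/r$ rows, $N_0\ge r^2/(2m)$ columns and at least $\ell$ entries per column that is deceptive for an $(r+1)$-dimensional subspace in general position. Its columns come in groups of $r$ with a common support.*

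*Proof.* Set

$$b=\lfloor r/(2m)\rfloor,\quad h=r+1-mb>r/2,\quad B=\lceil50\sqrt m\,\ell/r\rceil,\quad d_0=B^2\lfloor r/8\rfloor.$$

Since $B\le51\sqrt m\,\ell/r$, the bound on $d_0$ holds. Draw $z_1,\dots,z_{d_0}$ independently and uniformly from $[B]^m$, and put $y_i=(1,z_i)$.

A subspace of dimension less than $m$ meets $\{1\}\times\mathbb R^m$ in an affine space of dimension at most $m-2$. So it contains at most $B^{m-2}$ grid vectors, and the expected number of $y_i$ in it is at most $r/8$. By Chernoff's bound, it contains more than $r/2$ of them with probability at most $(e/4)^{r/2}$.

Only subspaces spanned by grid vectors matter, and there are at most $B^{m^2}=\exp(O(\log^3r))$ of these. Thus the first hypothesis of Lemma 1 holds with probability tending to 1 as $r\to\infty$.

For nonzero $\alpha\in\{0,1\}^m$, the integer $\alpha\cdot z_i$ has variance at most $mB^2/12$. By Chebyshev's inequality, it lies within $B\sqrt m/2$ of its mean with probability at least $2/3$. Hence it takes some value $\beta_\alpha$ with probability at least $1/(3B\sqrt m)$.

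Choose $b+1$ different vectors $\alpha$, which is possible since $2^m\ge r$. The hyperplanes $\{(t,z):\alpha\cdot z=\beta_\alpha t\}$ are distinct. Each contains an expected number of $y_i$ at least $d_0/(3B\sqrt m)\ge2\ell$. By Chernoff's bound, all of them contain at least $\ell$, except with probability at most $(b+1)e^{-\ell/4}$.

For large $r$, both events hold for some outcome. Lemma 1 then gives the pattern, with $N_0=r(b+1)$. □

*Proof.* (Theorem 1) For large $r$ we have $37m\le40\log r$. So Lemma 2 gives

$$d_0\le\frac{r^2d}{4mN}\le d.$$

Place $k=\lfloor d/d_0\rfloor$ copies of its pattern on disjoint rows and columns. They have $kN_0\ge\frac d{2d_0}\cdot\frac{r^2}{2m}\ge N$ columns in total.

Let $U_0^\star$ be a basis of the subspace in Lemma 2. Form $U^\star$ by stacking $U_0^\star G_1,\dots,U_0^\star G_k$, with generic invertible matrices $G_s$, followed by $d-kd_0$ generic rows. Given any $r+1$ rows, some choice of these parameters turns them into distinct unit vectors. So every maximal minor is nonzero for a generic choice.

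Almost surely, copy $s$ has a completion $U_sV_s$ with inner dimension $r$. Stack the $U_s$, append zero rows, and concatenate the $V_s$. This gives a completion of the whole pattern with rank at most $r$.

Now keep $N$ columns, including one whole group, and $\ell$ entries in each, using the same rows within that group. By Fubini's theorem a completion still exists almost surely. The retained group forces its rank to be exactly $r$. Since $N>r$, we have $\operatorname{rank}(X)=r+1$ almost surely.

Finally, Forster's theorem [15] states that if any $n$ of the vectors $u_1,\dots,u_d\in\mathbb R^n$ are independent, with $d\ge n$, then for some invertible $T$,

$$\sum_i\frac{(Tu_i)(Tu_i)^{\mathsf T}}{\|Tu_i\|^2}=\frac dn\,I.$$

Applied to the rows of $U^\star$, this shows that a positive rescaling of the coordinates gives $S^\star$ coherence 1. Rescaling the rows of $X$ and of its completion preserves ranks, agreement and general position. □

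We turn to Theorem 2. As in the algebraic approach to LRMC [5], we count degrees of freedom by transcendence degree.

Let $\mathbb F$ be the countable field generated by the entries of $U^\star$. All fields below are finitely generated extensions of $\mathbb F$ inside $\mathbb R$, and $\operatorname{tr}K$ is the transcendence degree of $K$ over $\mathbb F$. A linear or affine subspace is *defined over $K$* if it is cut out by linear equations with coefficients in $K$.

With probability 1, the entries of $\Theta$ are algebraically independent over $\mathbb F$. Fix such a $\Theta$, and suppose that a matrix of rank at most $r<r^\star$ agrees with $X$ on some set $\Omega$. Let $S$ be an $r$-dimensional subspace containing the columns of that matrix. Everything that follows concerns this fixed situation.

For $D\subset[d]$, define the *excess*

$$\eta(D):=\operatorname{codim}\{\theta\in\mathbb R^{r^\star}:U^\star_D\theta\in S_D\}=\dim S^\star_D-\dim(S_D^\star\cap S_D).$$

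The first expression shows that $\eta$ is monotone under inclusion. By **A2**,

$$|D|>r\ \Longrightarrow\ \eta(D)\ge1.\tag{1}$$

This already proves Remark 2. Indeed, $S$ is defined over a field $K$ with $\operatorname{tr}K\le r(d-r)$. If $n$ columns have more than $r$ entries, each of their $\theta_j$ satisfies a nontrivial linear equation over $K$. Thus $r^\star n\le r(d-r)+(r^\star-1)n$, that is, $n\le r(d-r)$.

To do better, we use the fact that a set of small excess is cheap to describe.

**Lemma 3.** *Let $|D|>r$. There are a field $K$ with $\operatorname{tr}K\le r\eta(D)$ and a basis of $S_D$ in which all vectors, apart from at most $\eta(D)-1$ exceptional ones, have entries in $K$.*

*Proof.* The space $Z=S_D\cap S_D^\star$ has dimension at most $r$ and codimension $\eta(D)$ in $S_D^\star$. In coordinates given by a basis of $S^\star_D$ over $\mathbb F$, the reduced echelon basis of $Z$ has at most $r\eta(D)$ free entries. Adjoin them to obtain $K$. Since $\dim Z\ge r+1-\eta(D)$, at most $\eta(D)-1$ more vectors complete a basis of $S_D$. □

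The next lemma is the main tool, and we will apply it three times. It selects a few columns whose values determine most entries of the others.

**Lemma 4.** *Let $D\subset[d]$, and let $U$ be a matrix with $r$ columns that span $S_D$, with rows $u_i$. For each $i\in D$, let $A_i\subset\mathbb R^r$ be an affine subspace containing $u_i$. For each $j$ in some set of columns, let $\sigma_j\subset\omega_j\cap D$ and a weight $w_j>0$ be given. Then there are a subset $J$ of these columns, and sets $I_j\subset\sigma_j$ for $j\notin J$, such that:*

*(a) $\sum_{j\in J}w_j\le\sum_{i\in D}\dim A_i$, and $|I_j|>|\sigma_j|-w_j$ for $j\notin J$.*

*(b) If $t>0$, $R\subset D$, and $A_i$ is defined over $K$ for every $i\in R$, then*

$$\sum_{j\notin J:\ w_j\ge t}\eta(I_j\cap R)\le\operatorname{tr}K+r\,\big|\{j\in J:w_j\ge t\}\big|.$$

*Proof.* Choose $v_j\in\mathbb R^r$ with $u_i\cdot v_j=X_{ij}$ for $i\in\sigma_j$. Process the columns in order of decreasing weight. Maintain affine spaces $B_i\ni u_i$, initially equal to $A_i$.

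On reaching column $j$, let $I_j$ consist of those $i\in\sigma_j$ for which $u\mapsto u\cdot v_j$ is constant on $B_i$. If $|\sigma_j\setminus I_j|\ge w_j$, put $j$ in $J$, and intersect $B_i$ with $\{u:u\cdot v_j=X_{ij}\}$ for every $i\in\sigma_j$. This lowers $\sum_i\dim B_i$ by at least $w_j$, which proves (a).

For (b), let $J_t=\{j\in J:w_j\ge t\}$. Obtain $K'$ by adjoining to $K$ the entries of $v_j$ and $\theta_j$ for $j\in J_t$. Then $\operatorname{tr}K'\le\operatorname{tr}K+(r+r^\star)|J_t|$.

Fix $j\notin J$ with $w_j\ge t$, and put $I=I_j\cap R$. When $j$ is reached, every column already in $J$ lies in $J_t$. So at that moment each $B_i$, $i\in I$, is defined over $K'$. Let $\Lambda$ be the space of vectors $v$ for which $u\cdot v$ is constant on each of these $B_i$. It is defined over $K'$ and contains $v_j$.

Replacing each row $u_i$ by a point of $B_i$ with entries in $K'$ does not change $U_I\Lambda$. Hence $U_I\Lambda$ is a subspace of $S_I$ defined over $K'$. It contains $U_Iv_j=U_I^\star\theta_j$. Therefore $\theta_j$ lies in

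$$\{\theta:U_I^\star\theta\in U_I\Lambda\},$$

which is defined over $K'$ and has codimension at least $\eta(I)$. Adjoining $\theta_j$ thus raises the transcendence degree by at most $r^\star-\eta(I_j\cap R)$.

Do this for all $j\notin J$ with $w_j\ge t$, and let $n$ be their number. The resulting field contains $r^\star(|J_t|+n)$ algebraically independent entries of $\Theta$. So

$$r^\star(|J_t|+n)\le\operatorname{tr}K+(r+r^\star)|J_t|+r^\star n-\sum_{j\notin J:\ w_j\ge t}\eta(I_j\cap R),$$

which is (b). □

The first application shows that columns cannot overlap much with a set of small excess. Write $x_+=\max\{x,0\}$.

**Corollary 1.** *Every $D\subset[d]$ satisfies $\sum_j(|\omega_j\cap D|-r)_+\le3r\,\eta(D)\,|D|$.*

*Proof.* We may assume $|D|>r$. Take the field $K$ and the basis from Lemma 3, and pad the basis with zero columns to form $U$. Obtain $A_i$ by letting the exceptional coordinates of $u_i$ vary. Then $A_i$ is defined over $K$, and $\dim A_i\le\eta(D)-1$.

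Apply Lemma 4 to the sets $\sigma_j=\omega_j\cap D$ with more than $r$ elements, with $w_j=|\sigma_j|-r$. Then $|I_j|>r$, so (1) and (b) with $R=D$ give

$$|\{j:w_j\ge t\}|\le r\eta(D)+(r+1)\,|\{j\in J:w_j\ge t\}|.$$

Integrating over $0<t\le|D|$ and using (a), we get $\sum_jw_j\le r\eta(D)|D|+(r+1)(\eta(D)-1)|D|$. □

*Proof.* (Theorem 2) We first pass to columns of small excess. We then divide the rows into parts that are cheap to describe. Finally, we show that a few random parts constrain most columns.

*Step 1: small excess.* Apply Lemma 4 to the nonempty columns, with $D=[d]$, $A_i=\mathbb R^r$, $\sigma_j=\omega_j$ and $w_j=|\omega_j|/2$. Use (a), and integrate (b) over $t$ with $K=\mathbb F$ and $R=[d]$. This gives

$$\sum_{j\in J}|\omega_j|\le2rd,\qquad\sum_{j\notin J}\eta(I_j)\,|\omega_j|\le2r^2d.$$

Discard the columns in $J$ and those with $\eta(I_j)>\sqrt r$. Together they have at most $4r^{3/2}d$ entries. In every other column, keep $\omega_j':=I_j$. Then

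$$\eta(\omega_j')\le\sqrt r,\qquad\sum_j|\omega_j'|\ge\tfrac12|\Omega|-2r^{3/2}d.$$

*Step 2: parts.* Process the remaining columns in order of decreasing $|\omega'_j|$. Whenever at least half of $\omega'_j$ lies outside the parts formed so far, make those outside rows a new part.

The parts are disjoint, and each has excess at most $\sqrt r$. For every $j$, at least half of $\omega'_j$ lies in parts of size at least $|\omega_j'|/2$. Keep only those rows of $\omega'_j$.

Next, in each column, keep only $r$ rows from any part that contributes more than $r$. By Corollary 1, summed over the parts, this removes at most $3r^{3/2}d$ entries.

Call the resulting sets $\omega_j''$, and put $s_j=|\omega_j''|$. Each $\omega''_j$ lies in parts of size at least $s_j/2$, and meets each part in at most $r$ rows. Moreover,

$$|\Omega|\le4\sum_js_j+16r^{3/2}d.\tag{2}$$

*Step 3: sampling the parts.* Fix a $d\times r$ basis $U$ of $S$. For a part $P$ with $|P|>r$, write $U_P=U'G$, where $U'$ is the basis from Lemma 3 and $G$ has at most $r^2$ entries. Adjoin these entries to the field in Lemma 3. This gives a field $K_P$ with

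$$\operatorname{tr}K_P\le r^{3/2}+r^2\le2r^2.$$

For $i\in P$, let the exceptional coordinates of row $i$ of $U'$ vary, and multiply by $G$. This gives an affine space $A_i\ni u_i$, defined over $K_P$, of dimension at most $\sqrt r$.

Let $D$ be the union of these parts, and put $L_0=8\ell^\star\ge8r$. Apply Lemma 4 anew, to $U_D$ and the columns with $s_j\ge L_0$, with $\sigma_j=\omega_j''$ and $w_j=s_j/2$. The new sets $J$ and $I_j$ satisfy

$$\sum_{j\in J}s_j\le2\sqrt r\,d,\qquad|I_j|>s_j/2.\tag{3}$$

Fix a real number $L\ge L_0$. There are at most $2d/L$ parts of size at least $L/2$. Choose each of them independently with probability $8r/L$. Let $R$ be the union of the chosen parts, and $K$ the field generated by their fields $K_P$. Then

$$\mathbb E\operatorname{tr}K\le2r^2\cdot\frac{8r}L\cdot\frac{2d}L=\frac{32r^3d}{L^2}.$$

If $j\notin J$ and $s_j\ge L$, then $|I_j\cap R|$ is a sum of independent variables with values in $[0,r]$. Its mean is $\mu\ge4r$, and its variance is at most $r\mu$. By Chebyshev's inequality,

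$$\mathsf P\big(|I_j\cap R|\le r\big)\le\frac{r\mu}{(\mu-r)^2}\le\frac49.$$

So (1) gives $\mathbb E\,\eta(I_j\cap R)\ge1/2$. Taking expectations in Lemma 4(b), with $t=L/2$, we obtain

$$|\{j:s_j\ge L\}|\le\frac{64r^3d}{L^2}+(2r+1)\,|\{j\in J:s_j\ge L\}|.$$

Integrate over $L\ge L_0$, and use (3) and $r^3d\le(\ell^\star)^2N$:

$$\sum_js_j\le L_0N+\frac{64r^3d}{L_0}+6r^{3/2}d\le16\,\ell^\star N+6r^{3/2}d.$$

Since $N\ge d$, we have $r^{3/2}d\le\ell^\star N$. By (2),

$$|\Omega|\le64\,\ell^\star N+40r^{3/2}d\le104\,\ell^\star N.\qquad\square$$

## VI. Conclusions

For random columns, the converse to LRMC survives when genericity of the subspace is weakened to general position, but it needs more samples. For large $r$ and $N\ge d\ge r^2$, the worst-case number per column is $\max\{r,\,r^{3/2}\sqrt{d/N}\}$ up to a factor $O(\log r)$, and ideal incoherence does not lower it. We have not determined whether the logarithm can be removed from the construction, or what the right order is when $N$ is much smaller than $d$.
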